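# On Line Crossing and the Convergence of MaxBRUE in Monte-Carlo Planning for MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman and Domshlak showed that MaxBRUE, a Monte-Carlo planner based on uniform rollouts and Bellman backups, errs with probability exponentially small in the number of rollouts. We give a short proof of their theorem that consists of (i) one union bound, which keeps a family of random walks below a straight line, and (ii) a deterministic induction on one linear inequality. The proof also improves both constants of the theorem, and it covers the variant MaxBRUE+.

## Introduction

An online planner for a Markov decision process (MDP) spends its deliberation time on a single decision: which action to take in the current state. The decision is judged by its *simple regret*, the amount by which the value of the chosen action falls short of the optimum. In multi-armed bandits, uniform sampling drives the expected simple regret to zero exponentially fast (Bubeck, Munos, and Stoltz 2011). Feldman and Domshlak (2014a) proved the same for their algorithm MaxBRUE on finite-horizon MDPs. Their constants depend only on the horizon, the two branching factors, and the action gap at the root.

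That proof is an induction on tail probabilities. At every level, it conditions on the action counts, splits the allowed error in two, and takes union bounds over actions and outcomes. Rare outcomes are handled by giving each successor its own error threshold, which depends on the square root of its empirical probability and is justified by a constrained maximization. The tail bounds thus involve random counters and random thresholds. A further point is left implicit: when a node has several parents, its estimate can change while that of a parent stays out of date.

Painter et al. (2023) also use an induction on tail probabilities, and obtain exponential rates with unspecified constants for Bellman backups under Boltzmann exploration. Closer to our method is the analysis of MDP-GapE by Jonsson et al. (2020), who fix one event on which their confidence bounds hold at all times and then reason deterministically. Tran et al. (2026) analyze a graph-search variant of UCT by an induction over backups, with bounds valid at every attained count. These works concern other algorithms and do not yield the theorem considered here.

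We adopt the single-event approach, and define the event by the *linear* boundary of Blackwell (1997). With this choice, we:

- Prove the MaxBRUE theorem with one concentration inequality and one union bound, with no conditioning on counters and no separate treatment of rare outcomes;
- Replace the bases $3BK$ and $4BK$ in its constants by $BK$, where $K$ and $B$ are the branching factors; and
- Obtain the same guarantee for MaxBRUE+ by checking one inequality between counters.

From the original proof we keep two elementary observations. The error of a backup splits into sampling error and inherited error, and a node is visited at least as often as any edge that enters it.

## Background

**Markov Decision Processes.** We consider an MDP $\langle S,A,\mathbb P,R\rangle$ with rewards $R(s,a,s')\in[0,1]$, initial state $s_0$, and horizon $H$. The set $A(s)$ of actions applicable in $s$ has at most $K$ elements, and each of them has at most $B$ possible outcomes.

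A *node* $x=s\langle h\rangle$ is a state $s$ with $h$ steps to go, and the root is $x_0=s_0\langle H\rangle$. Only nodes reachable from the root are considered. For an outcome $s'$ of an action at $x$, we write $x'=s'\langle h-1\rangle$. A node is *terminal* if $h=0$ or $A(s)=\emptyset$, and then $V(x)=0$. At all other nodes,

$$
Q(x,a)=\sum_{s'}\mathbb P(s'\mid s,a)\,\bigl[R(s,a,s')+V(x')\bigr],\qquad V(x)=\max_{a\in A(s)}Q(x,a).
$$

The simple regret of a root action $a$ is $V(x_0)-Q(x_0,a)$. We denote by $\varepsilon$ the simple regret of the second-best action, that is, the smallest positive simple regret. If all root actions are optimal there is nothing to prove, so we assume that $\varepsilon$ exists. In particular, $K\ge2$.

**MaxBRUE.** Each iteration simulates a rollout from the root to a terminal node, drawing actions uniformly from $A(s)$ and outcomes from $\mathbb P$. The steps of the rollout are then processed from last to first. A step $(x,a,s')$ causes an *update of* $(x,a)$, which increments the counters $n(x)$, $n(x,a)$ and $n(x,a,s')$, and then sets

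$$
\widehat Q(x,a)\leftarrow\sum_{s'}\frac{n(x,a,s')}{n(x,a)}\,\bigl[R(s,a,s')+\widehat V(x')\bigr].\tag{1}
$$

Here $\widehat V$ is zero at terminal nodes, and $\widehat V(x)=\max_a\widehat Q(x,a)$ elsewhere. Counters start at zero, and so do estimates (any initial values in $[0,h]$ would also do). Thus both $Q(x,a)$ and $\widehat Q(x,a)$ always lie in $[0,h]$. After $n$ iterations, the algorithm recommends any action that maximizes $\widehat Q(x_0,\cdot)$. We regard an update as a single operation, so "at all times" means initially and after every update.

**Line Crossing.** Our probabilistic tool is a form of Blackwell's inequality (Blackwell 1997; see also Howard et al. 2020). We include its standard proof.

**Lemma 1** *Let $X_1,X_2,\dots$ be i.i.d., with mean zero and values in an interval of length $w>0$. For all $\delta,c>0$,*

$$
\mathbb P\{X_1+\dots+X_m>\delta m+c\ \text{ for some } m\}\le e^{-8\delta c/w^2}.
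$$

*Proof:* Let $\lambda=8\delta/w^2$. Hoeffding's lemma (Hoeffding 1963) gives $\mathbb E\,e^{\lambda X_i}\le e^{\lambda^2w^2/8}=e^{\lambda\delta}$. Hence $e^{\lambda(X_1+\dots+X_m-\delta m)}$ is a nonnegative supermartingale that starts at 1. By the maximal inequality of Ville (1939), such a process ever exceeds $e^{\lambda c}$ with probability at most $e^{-\lambda c}$. ∎

## From Random Walks to Bellman Backups

A linear boundary leads to error bounds of the form $\eta+C/n(x')$, and this form passes unchanged through Eq. 1. The successor $x'$ has weight at most $n(x')/n(x,a)$, which cancels the denominator $n(x')$. However rare some outcomes may be, the inherited error is therefore at most $\eta+BC/n(x,a)$. The proof below is built around this cancellation.

The first part of the following statement is Theorem 1 of Feldman and Domshlak (2014a).

**Theorem 1** *For every $n\ge1$, the action recommended by $n$ iterations of* MaxBRUE *is sub-optimal with probability $p_{\rm err}\le\alpha e^{-\beta n}$, and has expected simple regret $\Delta\le H\alpha e^{-\beta n}$, where*

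$$
\alpha=3K(3BK)^H,\qquad \beta=\frac{\varepsilon^2}{4K(4BK)^HH^2}.
$$

*Both bounds remain valid with the sharper constants*

$$
\alpha_0=6K(BK)^{H-1},\qquad \beta_0=\frac{\varepsilon^2}{16K^2(BK)^{H-1}H^3}.
$$

*Proof:* Since $\alpha_0\le\alpha$ and $\beta_0/\beta=4^{H-1}B/H\ge1$, it suffices to treat $\alpha_0$ and $\beta_0$. Let $T_0=0$ and $T_h=1+BK\,T_{h-1}$. There are at most $T_H$ non-terminal nodes, and $BK\ge2$ gives $T_H<T:=2(BK)^{H-1}$. Set

$$
\delta=\frac{\varepsilon}{8H},\qquad c=\frac{\varepsilon n}{8T}.
$$

**The good event.** For each non-terminal node $x=s\langle h\rangle$, draw in advance an infinite i.i.d. sequence of pairs $(a_i,s'_i)$, with $a_i$ uniform on $A(s)$ and $s'_i\sim\mathbb P(\cdot\mid s,a_i)$, independently across nodes. Let the $i$-th step taken from $x$ use the $i$-th pair. This familiar device (Lattimore and Szepesvári 2020) leaves the distribution of the run unchanged. For $a\in A(s)$ and $k=|A(s)|$, put

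$$
X_i=k\,\mathbf 1\{a_i=a\}\,\bigl[R(s,a,s'_i)+V(s'_i\langle h-1\rangle)-Q(x,a)\bigr],\qquad
Y_i=H\,\bigl(1-k\,\mathbf 1\{a_i=a\}\bigr).
$$

Each of the sequences $(X_i)$, $(-X_i)$ and $(Y_i)$ is i.i.d., with mean zero and values in an interval of length $KH$. Over all pairs $(x,a)$, there are at most $3KT$ such sequences. By Lemma 1, except with probability

$$
3KT\,e^{-8\delta c/(KH)^2}=\alpha_0e^{-\beta_0n},
$$

the sum of the first $m$ terms of each sequence is at most $\delta m+c$ for every $m$. We assume this from now on, and the rest of the proof is deterministic. Write

$$
W(x,a)=\sum_{s'}n(x,a,s')\,\bigl[R(s,a,s')+V(x')-Q(x,a)\bigr].
$$

Taking $m=n(x)$, we have at all times

$$
k\,|W(x,a)|\le\delta n(x)+c,\qquad H\,\bigl(n(x)-k\,n(x,a)\bigr)\le\delta n(x)+c.\tag{2}
$$

**The invariant.** We show by induction on $h$ that, at all times, every non-terminal node $x=s\langle h\rangle$ and every $a\in A(s)$ satisfy

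$$
n(x)\,\Bigl(\bigl|\widehat Q(x,a)-Q(x,a)\bigr|-2h\delta\Bigr)\le2c\,T_h.\tag{3}
$$

Fix $(x,a)$. For each of its at most $B$ outcomes $s'$,

$$
n(x,a,s')\,\Bigl(\bigl|\widehat V(x')-V(x')\bigr|-2(h-1)\delta\Bigr)\le2c\,T_{h-1}.\tag{4}
$$

This is trivial when the expression in parentheses is not positive, which covers all terminal $x'$ and hence the case $h=1$. Otherwise it follows from Eq. 3 at $x'$, because $n(x,a,s')\le n(x')$ and $|\widehat V(x')-V(x')|\le\max_{a'}|\widehat Q(x',a')-Q(x',a')|$.

Let $u=|\widehat Q(x,a)-Q(x,a)|-2(h-1)\delta$. Immediately after an update of $(x,a)$, Eq. 1 gives

$$
n(x,a)\,\bigl(\widehat Q(x,a)-Q(x,a)\bigr)=W(x,a)+\sum_{s'}n(x,a,s')\,\bigl(\widehat V(x')-V(x')\bigr).
$$

Since $\sum_{s'}n(x,a,s')=n(x,a)$, the triangle inequality and Eq. 4 yield

$$
n(x,a)\,u\le|W(x,a)|+2cB\,T_{h-1}.\tag{5}
$$

Eq. 5 also holds initially, and neither side changes between updates of $(x,a)$. It therefore holds at all times, even when $\widehat Q(x,a)$ is out of date.

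If $u\le0$, then Eq. 3 is trivial. Otherwise $0<u\le H$, and Eqs. 2 and 5 give

$$
\begin{aligned}
n(x)\,u&=k\,n(x,a)\,u+\bigl(n(x)-k\,n(x,a)\bigr)\,u\\
&\le\bigl(\delta n(x)+c+2cBK\,T_{h-1}\bigr)+\bigl(\delta n(x)+c\bigr)\\
&=2\delta n(x)+2c\,T_h,
\end{aligned}
$$

which is Eq. 3.

**The root.** After $n$ iterations we have $n(x_0)=n$. By Eq. 3, every root action satisfies

$$
\bigl|\widehat Q(x_0,a)-Q(x_0,a)\bigr|\le2H\delta+\frac{2c\,T_H}{n}<\frac\varepsilon4+\frac\varepsilon4=\frac\varepsilon2 ,
$$

and so the recommended action is optimal. Thus $p_{\rm err}\le\alpha_0e^{-\beta_0n}$. Simple regret never exceeds $H$, so $\Delta\le Hp_{\rm err}$. ∎

## MaxBRUE+: Truncated Rollouts

Feldman and Domshlak (2014a) also propose MaxBRUE+, and observe that their bound carries over to it. This variant ends a rollout right after a step $(x,a,s')$ if

$$
n(x')>K\cdot b(x,a)\cdot n(x,a,s'),
$$

where $b(x,a)$ is the number of distinct outcomes recorded for $(x,a)$ so far.

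Every iteration still updates the root. The only other place where our proof depends on the length of the rollouts is the inequality $n(x,a,s')\le n(x')$ for non-terminal $x'$, and MaxBRUE+ preserves it. If the rollout continues from $x'$, then $n(x')$ is incremented before $n(x,a,s')$, as in MaxBRUE. If it is cut at $x'$, then the stopping condition implies $n(x')>n(x,a,s')$, which leaves room for the increment. Hence Theorem 1 holds for MaxBRUE+ as well, with the constants $\alpha_0$ and $\beta_0$.

## Summary

The exponential convergence of MaxBRUE follows from keeping three random walks per node-action pair below a common line. On that event, the estimation errors obey one linear invariant throughout the run, regardless of rare outcomes, shared successors and out-of-date estimates. Because the error allowance is not halved at each level, the argument also improves the original rate by a factor of $4^{H-1}B/H$.
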